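# Testing Determinacy of Marginal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we store some marginals of a joint distribution that is known to obey certain dependencies. This paper asks whether they determine another given marginal, for all finite domains of the attributes. When the constraint is one generalized acyclic join dependency (GAJD), that is, a decomposable model, we give a sound and complete test, the *two-color chase*, and show that the problem is PSPACE-complete. These results hold with or without strict positivity. For two GAJDs and strictly positive distributions the problem is undecidable. It is also undecidable for one Bayesian network, with or without positivity. Hence, when domain sizes are unrestricted, no algorithm decides whether a causal effect is identifiable from a collection of marginals.

## 1 INTRODUCTION

A probabilistic reasoning system seldom has access to a full joint distribution. It holds marginal tables and relies on dependencies to combine them. A basic question about such a system is which queries its tables can answer.

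The chase [2, 17] is the classical test for whether a relation is the join of its projections. Wong [21] adapted it to probability. He represented decomposable distributions by GAJDs, used the chase to test implication among them, and proposed applying it to optimization problems in probabilistic reasoning. An implication test tells us whether the whole distribution is recovered by a particular formula. We ask whether a given *marginal* can be recovered by any means at all. The results are as follows, with domains always finite but of unrestricted size.

1. For one GAJD, this problem is decided by a chase on two-colorings of the join tree, and it is PSPACE-complete (Theorems 1 and 2). The ordinary chase and the operators of [21] are not sufficient (Proposition 1).
2. For two GAJDs and strictly positive distributions, it is undecidable. For one Bayesian network it is undecidable with or without positivity (Theorem 3).

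The relational counterpart is *query determinacy* [18]. Afrati [1] solved it for path queries, and Kwiecień, Marcinkowski and Ostropolski-Nalewaja [13] treated path queries under bag semantics by linear algebra. Their zigzag arguments are the one-dimensional precursor of our test. Gogacz and Marcinkowski [7, 8] proved determinacy of general conjunctive queries undecidable, and we borrow their device of coloring two indistinguishable databases red and green. Their views use self-joins, whereas ours are only marginals of a single distribution. Implication of general conditional independence statements is also undecidable [12, 16]. We do not use that result, and implication is decidable for the constraints considered here.

The same question arises in causal inference. Identification from a full observed distribution has a complete algorithm [19]. For distributions over different subsets of the variables, Lee and Bareinboim [15] give a sufficient criterion, and Tikka, Hyttinen and Karvanen [20] give a sound search procedure. To our knowledge, the existence of a complete algorithm has remained open. Corollary 1 shows that there is none. The verification of a *given* identification formula, studied in [6], is a different problem.

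Section 2 defines the problem, and Section 3 develops the two-color chase. Section 4 shows that its moves can simulate computations in semigroups. Section 5 derives the complexity and undecidability results, and Section 6 concludes.

## 2 DEPENDENCIES AND STORED MARGINALS

### 2.1 GENERALIZED ACYCLIC JOIN DEPENDENCIES

Let $\mathcal N$ be a finite set of attributes with finite domains. The marginal of a distribution $\phi$ on $Y\subseteq\mathcal N$ is written $\phi^{\downarrow Y}$. Product join is pointwise multiplication, and the inverse is the pointwise reciprocal, with $0^{-1}=0$. A distribution is *positive* if every configuration has nonzero probability.

A cover $\mathbf R=\{R_1,\dots,R_N\}$ of $\mathcal N$ is a *hypertree* if it has a *join tree* [3]. This is a tree $\mathcal T$ on $\{1,\dots,N\}$ in which the nodes $i$ with $A\in R_i$ form a subtree, for every attribute $A$. An edge $e=ij$ has the *separator* $S_e=R_i\cap R_j$. For a subtree $F$, put $R_F=\bigcup_{i\in F}R_i$.

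A distribution $\phi$ satisfies the GAJD $\otimes\mathbf R$ if

$$\phi^{\downarrow R_F}=\prod_{i\in F}\phi^{\downarrow R_i}\prod_{e\text{ in }F}\big(\phi^{\downarrow S_e}\big)^{-1}\tag{1}$$

holds for $F=\mathcal T$. We use two standard facts [14]. Equation 1 then holds for every subtree $F$, by summing out leaves. Also, every distribution that is a product of nonnegative functions on the sets $R_i$ satisfies $\otimes\mathbf R$.

### 2.2 THE DETERMINACY PROBLEM

An instance consists of a constraint $\mathbf C$, a nonempty list of *views* $V_1,\dots,V_k\subseteq\mathcal N$, and a *query* $X\subseteq\mathcal N$. The constraint is either a set of GAJDs or factorization according to a directed acyclic graph (DAG).

The views *determine* $X$ under $\mathbf C$ if, for every choice of finite domains and all distributions $\phi_0,\phi_1$ satisfying $\mathbf C$,

$$\phi_0^{\downarrow V_j}=\phi_1^{\downarrow V_j}\ \ (1\le j\le k)\quad\Longrightarrow\quad\phi_0^{\downarrow X}=\phi_1^{\downarrow X}.$$

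In the *positive version* of the problem, $\phi_0$ and $\phi_1$ range over positive distributions only.

*Example 1.* Take $\otimes\{AB,BC,CD\}$, the views $AC$, $BC$, $BD$, and the query $AD$. The ordinary chase of the tableau with one row per view produces no row with distinguished variables in both $A$ and $D$. Nevertheless the query is determined.

Regard two-attribute marginals as matrices, and let $K$ and $L$ be the matrices of $\phi(a\mid b)$ and $\phi(d\mid c)$. With $M=\phi^{\downarrow BC}$ we have $\phi^{\downarrow AC}=KM$, $\phi^{\downarrow BD}=ML$ and $\phi^{\downarrow AD}=KML$. The Moore–Penrose inverse satisfies $MM^+M=M$, so

$$\phi^{\downarrow AD}=\phi^{\downarrow AC}\,\big(\phi^{\downarrow BC}\big)^+\,\phi^{\downarrow BD}.$$

Similar formulas occur in spectral learning [11]. No rank condition is needed here. □

**Proposition 1.** *In Example 1, no expression built from the views by marginalization, product join and inverse computes the query, even for positive distributions of binary attributes.*

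*Proof.* Let the attributes take values $\pm1$, and let
$$\phi=(1+\alpha AB)(1+\beta BC)(1+\gamma CD)/16,\qquad |\alpha|,|\beta|,|\gamma|<1.$$
The views have uniform one-attribute marginals and correlations $\alpha\beta$, $\beta$ and $\beta\gamma$. The query has correlation $\alpha\beta\gamma$.

An expression of the stated kind is a differentiable function of positive input tables. It would therefore give a function $f$, differentiable at the origin, with $f(\alpha\beta,\beta,\beta\gamma)=\alpha\beta\gamma$. Differentiating in $\beta$ at $0$ makes $\alpha\gamma$ an affine function of $(\alpha,\gamma)$, which is false. □

## 3 THE TWO-COLOR CHASE

In this section the constraint is one GAJD $\otimes\mathbf R$ with join tree $\mathcal T$.

### 3.1 BLOCKS AND FLIPS

For $V\subseteq\mathcal N$, delete from $\mathcal T$ every edge with $S_e\subseteq V$. The resulting components are the *$V$-blocks*. A $V$-block $F$ is *admissible* if $X\cap R_F\subseteq V$.

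A *coloring* $\kappa$ assigns red ($0$) or green ($1$) to each node. The chase has a single rule.

> **Flip rule.** If all nodes of an admissible block of some view have the same color, give all of them the other color.

Every flip can be undone. The chase *succeeds* if the all-green coloring is reachable from the all-red coloring.

*Example 2.* In Example 1, number the nodes $AB,BC,CD$ as $1,2,3$. The admissible blocks of the three views are $\{1,2\}$, $\{2\}$ and $\{2,3\}$. The chase succeeds by the sequence $000\to110\to100\to111$. □

### 3.2 SOUNDNESS

Let $\phi_0,\phi_1$ satisfy $\otimes\mathbf R$ and agree on the views, and let $\kappa$ be a reachable coloring. If the ends of an edge $e$ have different colors, some earlier flip contained exactly one of them. Then $S_e$ lies in a view, so $\phi_0^{\downarrow S_e}=\phi_1^{\downarrow S_e}$. Consequently $m_e=\phi_{\kappa(i)}^{\downarrow S_e}$ is the same for both ends $i$ of any edge $e$. Define

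$$\chi_\kappa=\prod_i\phi_{\kappa(i)}^{\downarrow R_i}\prod_e m_e^{-1}.$$

We claim that a flip does not change $\chi_\kappa^{\downarrow X}$. Let $F$ be an admissible block of a view $V$, with color $c$. By Equation 1, the factors for the nodes and edges inside $F$ multiply to $\phi_c^{\downarrow R_F}$.

The other factors are unchanged by the flip. Among the attributes of $R_F$, they involve only those in separators of edges leaving $F$, and these lie in $V$. By admissibility, the attributes of $R_F\setminus V$ are outside $X$, so we may sum them out first. This turns $\phi_c^{\downarrow R_F}$ into $\phi_c^{\downarrow R_F\cap V}$, which does not depend on $c$. The claim follows.

The two constant colorings give $\chi_\kappa=\phi_0$ and $\chi_\kappa=\phi_1$. Thus success of the chase implies $\phi_0^{\downarrow X}=\phi_1^{\downarrow X}$.

### 3.3 COMPLETENESS

Suppose the chase fails. We construct two positive distributions that agree on the views and differ on $X$.

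**Restriction to a subtree.** An admissible $V$-block contains no edge with $S_e\subseteq X$, since that separator would lie in $V$. So every flip acts within one $X$-block, and some $X$-block $\mathcal T'$ cannot be turned green.

The admissible blocks of $\mathcal T'$, regarded as a join tree on its own, are exactly the admissible blocks of $\mathcal T$ that lie inside it. Indeed, an edge leaving $\mathcal T'$ from an admissible $V$-block $F$ has $S_e\subseteq X\cap R_F\subseteq V$. A counterexample on $R_{\mathcal T'}$ extends to $\mathcal N$ by independent uniform attributes.

We may therefore assume that no separator is contained in $X$. In particular, every separator is nonempty. Also $X\ne\emptyset$, since otherwise flipping each block of $V_1$ would succeed.

**A real-valued model.** Let $Z(\kappa)=1$ if $\kappa$ is reachable from the all-red coloring, and $Z(\kappa)=0$ otherwise. Consider representations

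$$Z(\kappa)=\sum_{(j_e)}\ \prod_i T_i^{\kappa(i)}\big(j_e:e\ni i\big),\tag{2}$$

where $j_e$ ranges over $\mathbb Z/d_e$ and each $T_i^c$ is a real array. Such a representation exists. Let every index range over all colorings, let $T_i^c$ force its indices to equal one coloring whose value at $i$ is $c$, and let one node supply the factor $Z$. For $N=1$ there are no indices and $T_1^c=Z(c)$.

Choose a representation minimizing $\sum_e d_e$, as in the minimization of weighted tree automata [4]. Fix an edge $e$ and one of its two sides. Each coloring of that side gives a vector in $\mathbb R^{d_e}$, by multiplying the arrays on that side and summing the indices internal to it.

These vectors span $\mathbb R^{d_e}$. Otherwise we could insert at $e$ the orthogonal projection onto their span, factor it through a space of smaller dimension, and absorb the two factors into the arrays at the ends of $e$. This would contradict minimality.

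For a subtree $F$, let $\Gamma_F^c$ be the product of the $T_i^c$ over $i\in F$, summed over the indices of edges inside $F$. It is an array indexed by the edges leaving $F$. These edges lead to disjoint branches. When $F$ has color $c$, the value $Z(\kappa)$ is the multilinear form $\Gamma_F^c$ evaluated at the vectors of those branches.

The branches can be colored independently, their vectors span, and $Z$ is invariant under flips. Hence

$$\Gamma_F^0=\Gamma_F^1\quad\text{for every admissible block }F\text{ of a view}.\tag{3}$$

On the other hand, $\Gamma_{\mathcal T}^0=1$ and $\Gamma_{\mathcal T}^1=0$.

**Two distributions.** A value of an attribute $A$ consists of the following components:

- a residue in $\mathbb Z/d_e$ and a sign, for each edge $e$ with $A\in S_e$;
- a sign, for each node $i$ with $A\in X\cap R_i$.

Let $j_e$ be the sum of the residues belonging to $e$, and $s_e$ the product of the signs belonging to $e$. Let $o_i$ be the product of the signs belonging to $i$, with $o_i=1$ if there are none. For small $\varepsilon>0$, define positive functions

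$$\rho_c=\prod_i\Big(1+\varepsilon\,o_i\,T_i^c(j_e:e\ni i)\prod_{e\ni i}s_e\Big),\qquad c=0,1.$$

The $i$-th factor depends only on $R_i$.

Fix any $V\subseteq\mathcal N$ and average $\rho_c$ uniformly over the attributes outside $V$. The pairs $(j_e,s_e)$ with $S_e\not\subseteq V$ and the signs $o_i$ with $X\cap R_i\not\subseteq V$ are then independent and uniform. All the other pairs and signs are fixed.

Expand the product as a sum over sets $U$ of nodes. The term of $U$ averages to zero if an edge with $S_e\not\subseteq V$ has exactly one end in $U$. It also averages to zero if some $i\in U$ has $X\cap R_i\not\subseteq V$. Only unions of admissible $V$-blocks survive. The average is therefore

$$\prod_{F\text{ admissible }V\text{-block}}\left(1+\varepsilon^{|F|}\,\Gamma_F^c\ \frac{\prod_{i\in F}o_i\ \prod_{e\text{ leaving }F}s_e}{\prod_{e\text{ in }F}d_e}\right).\tag{4}$$

For $V=\emptyset$, the only block is $\mathcal T$, and it is not admissible. So $\rho_c$ has mean one. It is the density, relative to the uniform distribution, of a positive distribution $\phi_c$ satisfying $\otimes\mathbf R$.

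When $V$ is a view, Equations 3 and 4 give $\phi_0^{\downarrow V}=\phi_1^{\downarrow V}$. For $V=X$, the only block is $\mathcal T$, and it is admissible. Since $\Gamma^0_{\mathcal T}\ne\Gamma^1_{\mathcal T}$, the marginals on $X$ differ.

Sections 3.2 and 3.3 together prove our first theorem.

**Theorem 1.** *Under one GAJD, the following are equivalent:*

1. *the views determine $X$;*
2. *the views determine $X$ among positive distributions;*
3. *the two-color chase succeeds.*

## 4 COMPUTING WITH FLIPS

### 4.1 FLIP SYSTEMS

A *flip system* consists of a finite set $\Lambda$, some subsets $D\subseteq\Lambda$, and some pairs $(D,D')$ of subsets. A *cell* is a subset of $\Lambda$, thought of as the set of green elements. The system acts on words of cells.

A listed set $D$ may be added to a cell that is disjoint from it, or removed from a cell that contains it. A listed pair acts in the same way on two adjacent cells, with both sets added or both removed. We call these operations *moves*.

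The rest of this section proves the following lemma.

**Lemma 1.** *Given a finite semigroup presentation and nonempty words $u,v$, one can compute in polynomial time a flip system with these properties.*

(a) *If $u=v$ has a derivation using words of length at most $\ell$, then moves lead from $\emptyset^n$ to $\Lambda^n$ for every $n\ge\ell+2$.*

(b) *Suppose a homomorphism $\mu$ from the presented semigroup into a monoid has $\mu(u)\neq\mu(v)$. Then there is a language $\widehat L$ that is closed under moves, contains every $\emptyset^n$, and never uses the cell $\Lambda$. If the monoid is finite, $\widehat L$ is regular.*

Moves are symmetric under exchanging the colors. Any simulation therefore comes with a mirror image, which starts from the intended final state. The construction must control both copies.

### 4.2 FROM SEMIGROUPS TO TWO-LETTER RULES

Introduce a generator for each prefix of $u$, of $v$, and of each side of a relation. Add the relations defining these generators, and merge generators that a relation declares equal. We may then assume that $u$ and $v$ are generators and that every relation has the form $xy=g$, with $x,y,g$ generators. The bound $\ell$ is preserved, since an old step is simulated by contracting one side of a relation and expanding the other.

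Add the letters $a,z,\square,\triangleright,\#,u^\#,v^\#$. Call the last three *terminal*. Take the following reversible rules:

1. $xy\leftrightarrow g\square$, for each relation $xy=g$;
2. $x\square\leftrightarrow\square x$, for each generator or terminal $x$;
3. $u\#\leftrightarrow u^\#\square$ and $v\#\leftrightarrow v^\#\square$;
4. $a\square\leftrightarrow\triangleright u^\#$ and $z\square\leftrightarrow\triangleright v^\#$;
5. $aa\leftrightarrow a\square$ and $zz\leftrightarrow z\square$.

Under the hypothesis of (a), these rules give

$$a^n\leftrightarrow^*a\square^{n-1}\leftrightarrow^*\triangleright u\#\square^{n-3}\leftrightarrow^*\triangleright v\#\square^{n-3}\leftrightarrow^*z\square^{n-1}\leftrightarrow^*z^n.\tag{5}$$

The middle step follows the derivation of $u=v$, moving padding letters $\square$ to wherever they are needed.

Now assume the hypothesis of (b). Extend $\mu$ by $\mu(\square)=\mu(\#)=1$, $\mu(u^\#)=\mu(u)$ and $\mu(v^\#)=\mu(v)$. A *segment* is a word $\triangleright wy$, where $w$ consists of generators and padding and $y$ is terminal. Its *value* is $\mu(wy)$.

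Take a second, barred copy of the alphabet and of the rules. Let $L$ consist of all concatenations of

- the single letters $a,\ \square,\ \bar z,\ \bar\square$;
- segments of value $\mu(u)$;
- barred segments of value $\mu(v)$.

This language is closed under the rules. Rules 1–3 preserve the value of a segment, and may absorb or release a padding letter at its right end. The first rule in 4 creates or removes a segment of value $\mu(u)$. The first rule in 5 acts on single letters outside segments. The second rules in 4 and 5 never apply, because neither $z$ nor $\triangleright v^\#$ occurs. The barred rules are checked in the same way, with $a,u$ and $z,v$ exchanged. Thus $L$ has the following properties.

> **(P)** It is closed under the rules, under the barred rules, and under replacing an occurrence of $a$ by $\bar z$ or conversely. It contains every $a^n$ and never uses $z$ or $\bar a$. It is regular if the monoid is finite.

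We shall also need every rule to change *both* of its letters. Split each rule $xy\leftrightarrow x'y'$ into $xy\leftrightarrow pq$ and $pq\leftrightarrow x'y'$, with fresh letters $p,q$. Enlarge $L$ by allowing disjoint occurrences of $xy$ to be replaced by $pq$, and likewise with bars. Equation 5 and (P) remain true. Let $Q$ be the resulting unbarred alphabet.

### 4.3 FROM RULES TO FLIPS

Let $\Pi$ contain a tag $*$ and two tags $t_1,t_2$ for each rule $t$. Put $\Lambda=Q\sqcup\Pi\sqcup\{\diamond\}$. For $q\in Q$ and $\tau\in\Pi$, define

$$[q]=\{q,\diamond\}\cup\Pi,\qquad[\tau]=\Pi\setminus\{\tau\},\qquad\langle q,\tau\rangle=\{q,\tau,\diamond\}.$$

A bar over a cell denotes its complement in $\Lambda$. The flip system lists

- the three sets $[a]$, $\langle z,*\rangle$ and $\overline{[*]}$;
- the pair $(\langle x,t_1\rangle,\langle y,t_2\rangle)$, for each rule $t$ and each side $xy$ of $t$.

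Every set used here contains $\diamond$. So a cell containing $\diamond$ can only lose a set, and any other cell can only gain one. Inspection gives all the possibilities for the following cells.

| Cell | Sets that can act | Result |
|---|---|---|
| $[q]$ | remove $\langle q,\tau\rangle$ | $[\tau]$ |
| | remove $[a]$, if $q=a$ | $\emptyset$ |
| $[\tau]$ | add $\langle q,\tau\rangle$ | $[q]$ |
| | add $\overline{[*]}$, if $\tau=*$ | $\Lambda$ |
| $\langle q,\tau\rangle$ | remove $\langle q,\tau\rangle$ | $\emptyset$ |
| $\emptyset$ | add any set | that set |

A complemented cell admits the same sets in the opposite direction, with the complemented result.

In particular, a rule $t:xy\leftrightarrow x'y'$ is simulated by
$$[x][y]\to[t_1][t_2]\to[x'][y'].$$
We also have $\emptyset\to[a]$ and $[z]\to[*]\to\Lambda$. Together with Equation 5, this proves (a).

For (b), we assign *readings* to certain pieces of one or two cells. In the last five lines below, $t$ is any rule and $xy$ is either of its sides.

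| Piece | Reading |
|---|---|
| $[q]$ | $q$ |
| $\overline{[q]}$ | $\bar q$ |
| $\emptyset$, $\ \langle z,*\rangle$, $\ \overline{[*]}$ | $a$ |
| $[t_1][t_2]$ | $xy$ |
| $\overline{[t_1]}\ \overline{[t_2]}$ | $\bar x\bar y$ |
| $\langle x,t_1\rangle\langle y,t_2\rangle$ | $aa$ |
| $\overline{[t_1]}\,\langle y,t_2\rangle$ | $\bar xa$ |
| $\langle x,t_1\rangle\,\overline{[t_2]}$ | $a\bar y$ |

Let $\widehat L$ consist of the concatenations of pieces that have a reading in $L$. It contains every $\emptyset^n$ and never uses $\Lambda$. It is the image of $L$ under a finite transduction, so it is regular when $L$ is. Three cases establish closure under moves.

*A move touching a two-cell piece.* The left cell admits only sets tagged $t_1$, and the right cell only sets tagged $t_2$. The move must therefore be one of the two pairs of rule $t$, applied to exactly this piece. For the first two kinds of two-cell piece, it produces the encoding of a side of $t$, which is allowed by (P). For the last three kinds, a cell $\langle\cdot,\cdot\rangle$ determines which pair is used, because $t$ changes both letters. The result is respectively $\emptyset\,\emptyset$, $\overline{[x]}\,\emptyset$ or $\emptyset\,\overline{[y]}$, with the same reading.

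*A pair acting on two one-cell pieces.* Neither $\langle z,*\rangle$ nor $\overline{[*]}$ admits half of a listed pair. A removal therefore acts on $[x][y]$. In an addition, the left cell is $\overline{[x]}$ or $\emptyset$, and the right cell is $\overline{[y]}$ or $\emptyset$. These five possibilities produce the five kinds of two-cell piece, with the same reading.

*A single set acting on a one-cell piece.* By (P), the pieces $[z]$ and $\overline{[a]}$ do not occur. The only such moves are then among the cells $[a]$, $\emptyset$, $\langle z,*\rangle$, $\overline{[*]}$ and $\overline{[z]}$. Their readings are $a$ or $\bar z$, which are interchangeable by (P).

This completes the proof of Lemma 1. □

### 4.4 SEPARATION BY MATRICES

**Lemma 2.** *Suppose the monoid in Lemma 1(b) is finite. Then there are real square matrices $M(\kappa)$, for $\kappa\subseteq\Lambda$, such that no move changes the product of the matrices along a word, and*
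$$\operatorname{tr}M(\emptyset)^4\ne\operatorname{tr}M(\Lambda)^4.$$

*Proof.* Start with the transition matrices of the minimal deterministic automaton of $\widehat L$, with its dead state deleted. Moves are reversible and preserve $\widehat L$ in every context. Words related by a move therefore induce the same transition matrix.

The matrix of $\Lambda$ is zero. The matrix of $\emptyset$ is not nilpotent, so it has $r\ge1$ nonzero eigenvalues, counted with multiplicity. Replace every matrix by its $r$-th exterior power. This preserves products. Now $M(\Lambda)=0$, while $M(\emptyset)$ has exactly one nonzero eigenvalue, counted with multiplicity. □

## 5 THE COMPLEXITY OF TESTING DETERMINACY

### 5.1 ONE GAJD

A coloring takes $N$ bits, and a flip can be checked in polynomial time. By Theorem 1 and Savitch's theorem, determinacy under one GAJD is in PSPACE.

For the lower bound, take a finite set $\Omega$ and a family of subsets $D\subseteq\Omega$. Introduce attributes $H_\omega,A_\omega$ for $\omega\in\Omega$. Let the join tree be a star with center $H=\{H_\omega:\omega\in\Omega\}$ and leaves $\{H_\omega,A_\omega\}$. The query consists of all the $A_\omega$. The views are $H$ and, for each $D$ in the family,

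$$\{A_\omega:\omega\in D\}\cup\{H_\omega:\omega\notin D\}.$$

The admissible blocks are the center alone and, for each $D$, the center together with the leaves in $D$. The center can be recolored at will. So the chase succeeds exactly when $\Omega$ can be turned green by flipping monochromatic members of the family. Taking $\Omega=\Lambda\times\{1,\dots,n\}$, we can express whether moves lead from $\emptyset^n$ to $\Lambda^n$ in any flip system.

The word problem for length-preserving semigroup presentations is PSPACE-hard [5]. To recall why, write the configurations of a deterministic polynomial-space machine as words of a fixed length $\ell$, and its transitions as relations. Arrange that there is a single accepting configuration and that it has no successor. By determinism, the initial configuration $u$ equals the accepting configuration $v$ in the semigroup exactly when the machine accepts.

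Apply Lemma 1 with $n=\ell+2$. If $u=v$, part (a) shows that the chase succeeds. Otherwise part (b), applied to the semigroup with an identity adjoined, shows that it fails. We have proved the following.

**Theorem 2.** *Determinacy under one GAJD is PSPACE-complete, and so is its positive version. Hardness holds when the join tree is a star.*

### 5.2 TWO GAJDS AND BAYESIAN NETWORKS

We now put four cells on a ring. The query will be a trace. Traces of high powers of a matrix determine its trace, and this lets a ring of fixed length depend on computations of unbounded length.

**The instance.** Take the flip system of Lemma 1, and regard each listed single set $D$ as the pair $(D,\emptyset)$. For $i\in\mathbb Z/4$ and $\lambda\in\Lambda$, introduce attributes $B_i$, $H_{i\lambda}$ and $A_{i\lambda}$. Put

$$U_i=\{B_i,B_{i+1}\}\cup\{H_{i\lambda}:\lambda\in\Lambda\},\qquad W_i(D)=\{A_{i\lambda}:\lambda\in D\}\cup\{H_{i\lambda}:\lambda\notin D\}.$$

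The query $X$ consists of all the $A_{i\lambda}$. The views are $V_0=U_0\cup U_1\cup U_2\cup U_3$ and

$$V_{i,D,D'}=\{B_i,B_{i+2}\}\cup W_i(D)\cup W_{i+1}(D'),$$

for every $i$ and every listed pair $(D,D')$. We consider two constraints.

- $\mathbf C$ consists of two GAJDs. Both hypertrees contain all the sets $\{H_{i\lambda},A_{i\lambda}\}$. The first also contains $U_0\cup U_1$ and $U_2\cup U_3$. The second also contains $U_1\cup U_2$ and $U_3\cup U_0$.
- $\mathcal G$ is a DAG with roots $B_0,\dots,B_3$. For a fixed order on $\Lambda$, the parents of $H_{i\lambda}$ are $B_i$, $B_{i+1}$ and the earlier $H_{i\lambda'}$. The only parent of $A_{i\lambda}$ is $H_{i\lambda}$.

**Lemma 3.** *If $u=v$ in the presented semigroup, the views determine $X$ under $\mathbf C$ among positive distributions, and under $\mathcal G$ among all distributions.*

*Proof.* Let $\phi_0,\phi_1$ belong to one of these classes and agree on the views. We first show that

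$$\phi_c=\prod_i\psi_i(b_i,h_i,b_{i+1})\prod_{i,\lambda}K^c_{i\lambda}(a_{i\lambda}\mid h_{i\lambda}),\tag{6}$$

where $h_i=(h_{i\lambda})_\lambda$, the $K^c_{i\lambda}$ are conditional distributions, and the $\psi_i$ do not depend on $c$. We also require

$$E_i(b_{i+2},b_i):=\sum_{h_{i+2},\,b_{i+3},\,h_{i+3}}\psi_{i+2}\,\psi_{i+3}>0.$$

In both classes, $\phi_c$ is the common marginal on $V_0$ times the conditionals $K^c_{i\lambda}$. It remains to factor that marginal.

Under $\mathbf C$, its logarithm is a sum of functions on $U_0\cup U_1$ and $U_2\cup U_3$. It is also a sum of functions on $U_1\cup U_2$ and $U_3\cup U_0$. In its Möbius expansion, as in the Hammersley–Clifford theorem [14], every nonzero term is therefore supported in a set from each pair. The four intersections are the $U_i$. This gives positive functions $\psi_i$.

Under $\mathcal G$, discard the values of each $B_i$ that have probability zero, and take $\psi_i=\phi_0(b_i)\,\phi_0(h_i\mid b_i,b_{i+1})$. Then $E_i=\phi_0(b_{i+2})>0$.

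Fix a configuration $x=(a_{i\lambda})$ of $X$. For $\kappa\subseteq\Lambda$, define a matrix

$$M_i(\kappa)[b,b']=\sum_{h_i}\psi_i(b,h_i,b')\prod_{\lambda\notin\kappa}K^0_{i\lambda}(a_{i\lambda}\mid h_{i\lambda})\prod_{\lambda\in\kappa}K^1_{i\lambda}(a_{i\lambda}\mid h_{i\lambda}).$$

By Equation 6, the marginal of $\phi_c$ on $V_{i,D,D'}$ is

$$E_i\ \sum\ \psi_i\,\psi_{i+1}\prod_{\lambda\in D}K^c_{i\lambda}\prod_{\lambda\in D'}K^c_{i+1,\lambda}.$$

The sum runs over $b_{i+1}$, the $h_{i\lambda}$ with $\lambda\in D$, and the $h_{i+1,\lambda}$ with $\lambda\in D'$. Since $E_i>0$, this sum is the same for $c=0$ and $c=1$.

For each remaining $h$-coordinate of the two cells, multiply by either $K^0$ or $K^1$ and sum over that coordinate. We obtain

$$M_i(\kappa)\,M_{i+1}(\kappa')=M_i(\kappa\cup D)\,M_{i+1}(\kappa'\cup D')$$

whenever $\kappa\cap D=\kappa'\cap D'=\emptyset$. Consequently, on words of $4n$ cells, no move changes

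$$\operatorname{tr}\big(M_0(\kappa_0)M_1(\kappa_1)\cdots M_{4n-1}(\kappa_{4n-1})\big),$$

where the subscripts of $M$ are read modulo 4. For a single set acting on the last cell, we use cyclicity of the trace.

Let $P_0=M_0(\emptyset)\cdots M_3(\emptyset)$ and $P_1=M_0(\Lambda)\cdots M_3(\Lambda)$. Lemma 1(a) gives $\operatorname{tr}P_0^n=\operatorname{tr}P_1^n$ for all large $n$. By the Vandermonde determinant, $P_0$ and $P_1$ have the same nonzero eigenvalues with the same multiplicities. Hence

$$\phi_0^{\downarrow X}(x)=\operatorname{tr}P_0=\operatorname{tr}P_1=\phi_1^{\downarrow X}(x).\qquad\square$$

**Lemma 4.** *If a homomorphism into a finite monoid separates $u$ and $v$, there are two positive distributions that satisfy both $\mathbf C$ and $\mathcal G$, agree on the views, and differ on $X$.*

*Proof.* Take the matrices of Lemma 2, of size $d\times d$. Use the values

$$B_i=(j_i,s_i)\in\{1,\dots,d\}\times\{\pm1\},\qquad H_{i\lambda}=(\eta_{i\lambda},\sigma_{i\lambda})\in\{0,1\}\times\{\pm1\},\qquad A_{i\lambda}\in\{\pm1\}.$$

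Let $\kappa_i=\{\lambda:\eta_{i\lambda}=1\}$, and put

$$G_i=s_is_{i+1}\,M(\kappa_i)[j_i,j_{i+1}]\prod_\lambda\sigma_{i\lambda}.$$

For small $\varepsilon>0$, let $\phi_c$ have the following density relative to the uniform distribution:

$$\rho_c=\prod_i(1+\varepsilon G_i)\prod_{i,\lambda}\Big(1+\tfrac12A_{i\lambda}\,\sigma_{i\lambda}\,\mathbf 1\{\eta_{i\lambda}=c\}\Big).$$

Each factor of the second product has mean one over $A_{i\lambda}$. Each $1+\varepsilon G_i$ has mean one over the attributes $H_{i\lambda}$. So $\phi_c$ is a positive distribution that factorizes according to $\mathcal G$, with uniform roots. It is a product of functions on the $U_i$ and the sets $\{H_{i\lambda},A_{i\lambda}\}$, so it also satisfies $\mathbf C$. Its marginal on $V_0$ does not depend on $c$.

For any function $f$, the uniform average over $(\eta,\sigma)$ satisfies

$$\operatorname{avg}\ \sigma f(\eta)\Big(1+\tfrac12A\,\sigma\,\mathbf 1\{\eta=c\}\Big)=\tfrac14A\,f(c).\tag{7}$$

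Consider the view $V_{i,D,D'}$. First average over the $A$-attributes outside it, which removes their factors. Then expand $\prod_m(1+\varepsilon G_m)$ and average over the other attributes outside the view.

Terms containing $G_{i+2}$ or $G_{i+3}$ vanish because of their signs $\sigma$. Among the remaining terms, those containing exactly one of $G_i,G_{i+1}$ vanish because of $s_{i+1}$. The term containing neither averages to one. By Equation 7, the term containing both is a factor independent of $c$ times the $(j_i,j_{i+2})$ entry of

$$M(\kappa)M(\kappa')\quad(c=0),\qquad\text{or}\qquad M(\kappa\cup D)M(\kappa'\cup D')\quad(c=1).$$

Here $\kappa\subseteq\Lambda\setminus D$ and $\kappa'\subseteq\Lambda\setminus D'$ are given by the $\eta$-coordinates inside the view. The two products are equal by Lemma 2. So the distributions agree on every view.

For the query, we average over all the $B$- and $H$-attributes. The signs $s_i$ eliminate every term except those containing none or all of the $G_i$. By Equation 7, the density of $\phi_c^{\downarrow X}$ is

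$$1+\varepsilon^4d^{-4}4^{-4|\Lambda|}\,\theta_c\prod_{i,\lambda}A_{i\lambda},$$

where $\theta_0=\operatorname{tr}M(\emptyset)^4$ and $\theta_1=\operatorname{tr}M(\Lambda)^4$. These differ by Lemma 2. □

We now apply a theorem of Gurevich [9], strengthened by Gurevich and Lewis [10]. Consider triples consisting of a finite semigroup presentation and two words $u,v$. The theorem states that no decidable set contains every triple for which $u=v$ follows from the presentation while excluding every triple for which $u=v$ fails in some finite semigroup satisfying the relations.

A finite semigroup becomes a finite monoid on adjoining an identity. By Lemmas 3 and 4, a decision procedure for any of the three classes in Theorem 3 below would give such a decidable set.

For fixed domain sizes, the existence of a counterexample is an existential sentence over the reals, and is decidable by Tarski's theorem. The undetermined instances are therefore recursively enumerable, so the determined ones cannot be. This establishes our main negative result.

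**Theorem 3.** *Over finite domains of unrestricted size, determinacy of a marginal by other marginals is undecidable in each of the following classes:*

1. *positive distributions satisfying two given GAJDs;*
2. *positive distributions factorizing according to a given DAG;*
3. *all distributions factorizing according to a given DAG.*

*In each case the determined instances are not recursively enumerable. Hence no effective system of inference rules is both sound and complete for determinacy.*

**Corollary 1.** *No algorithm decides, given a causal DAG and a list of observed marginals, whether a specified causal effect is identifiable over finite domains of unrestricted size. This holds with or without positivity, even when the DAG has no bidirected edges.*

*Proof.* Add an isolated treatment variable $Y$ to $\mathcal G$ and include it in every view. The distributions generated by causal models on this DAG are exactly those that factorize according to it. In each of them, $\phi(x\mid do(y))=\phi^{\downarrow X}(x)$. The counterexamples of Lemma 4 extend by making $Y$ an independent fair bit. So the effect is identifiable exactly when the original views determine $X$. □

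## 6 CONCLUSION

For one GAJD, a chase decides which queries are determined by stored marginals. It has to follow two distributions at once, and the queries it certifies can lie beyond the reach of marginalization, product join and inverse. For positive distributions, a second GAJD already makes the problem undecidable, although implication among these dependencies remains decidable. Determinacy is also undecidable for a single Bayesian network.

We have not settled the case of several GAJDs when zero probabilities are allowed. For GAJDs, Lemma 3 uses positivity both to factor the ring and to cancel $E_i$, and we do not know whether another construction avoids it.
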